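# Dual numbers AD beyond data types: correctness via rounded finite differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucatelli Nunes and Vákár proved dual numbers automatic differentiation (AD) correct for pure ML-family programs whose input and output types contain no function type. We remove the restriction on types. As in their main theorem, primitives are differentiable on open domains and the sign test is undefined at zero.

Our first theorem also allows general references, first-class continuations and, for $r$ times differentiable primitives, Taylor expansions of order $r$. At every type, each result that a context obtains from the transformed program is a limit of rounded finite differences of the original program. If the context lets tangents influence only other tangents, it terminates exactly when its tangent-free version terminates on the original program. Some such proviso is needed: two pure programs with the same ω-cpo denotation can have transforms that differ in termination.

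Our second theorem concerns pure programs, with inputs and curves definable in the language. Each value of each type has a tangent vector space. Wherever a program terminates, it has a linear derivative, given by a Jacobian with finitely many nonzero entries in each row. One run of reverse mode AD, with a lazily wrapped input, computes a row. For $C^r$ primitives we extend the chain rule to order $r$.

## Introduction

#### Finite differences

The derivative of a real function can be specified without looking at its code: evaluate the function at $a+s$ and let $s$ tend to zero. A correctness theorem for AD says that a code transformation meets this specification. When a program consumes or produces functions, streams or mutable cells, it is no longer evident what the specification should be. In this paper we extend it to all types and prove that AD meets it.

#### Correctness proofs for AD

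The dual numbers transformation $\mathcal D$ pairs each real number with a vector in $\mathbb R^k$. Forward mode takes $k=1$ and reverse mode takes $k=\infty$. Lucatelli Nunes and Vákár [11] study $\mathcal D$ for a pure call-by-value language with recursion and recursive types. For a program $x:\tau\vdash t:\sigma$, they show that the ω-cpo denotation $[\![t]\!]$ is differentiable and that
$$[\![\mathcal Dt]\!]_k=\mathfrak d^k[\![t]\!],\tag{0.1}$$
where $\mathfrak d^k$ is the derivative from calculus. They assume that $\tau$ and $\sigma$ are *data types*, which contain no function type.

First-order interfaces are also assumed in [2, 7, 8, 9, 13, 18]. Di Gianantonio, Edalat and Gutin [3] reach second-order types in a different language. Huot, Staton and Vákár [8, 9] leave open how to give higher-order functions a canonical derivative.

#### Contributions

1. We define a derivative at every type from the observable behaviour of a program, and prove that $\mathcal D$ computes it (Theorem 5.1). This covers higher-order references, continuations and derivatives of any order that the primitives have. Results are characterised for all contexts. Termination is characterised directly for contexts in which tangents influence only tangents.
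2. We reduce all other contexts to these, using references (Proposition 5.2). We also show that (0.1) cannot hold at all types as an equality of ω-cpo denotations, however $\mathfrak d^k$ is defined (Proposition 5.3). This is why Theorem 5.1 is phrased with observations.
3. For pure programs and definable inputs, we construct tangent spaces and Jacobians at every type, and prove forward and reverse mode correct for them (Theorem 6.1). Theorem 7.1 gives a chain rule of order $r$ for $C^r$ primitives.

#### Why all types, and what stands in the way?

An optimiser, a combinator for network layers and a stream processor all have function types in their interfaces. Equation (0.1) applies once such a component has been linked into a complete first-order source program. It does not specify the derivative of the component itself.

There are two obstacles. First, a transformed component may receive a dual function that is not the transform of any program, such as one with a hand-written gradient. Second, an input function may be applied to a closure that calls the same input again. A perturbation of the input then moves the very arguments at which the input is sampled.

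**Prerequisites.** We assume familiarity with call-by-value operational semantics and the ω-cpo semantics of recursive types.

**Convention.** Types are closed unless stated otherwise, and an ML-polymorphic program stands for its closed instances. We identify a program $x:\tau\vdash t:\sigma$ with the value $\lambda x.t$ when convenient.

## 1 Key ideas

### Rounded finite differences

Take $k=1$ and write dual numbers as $a+b\xi$. Let $C$ be a context that expects the transformed value $\mathcal DV$. We make it use the original $V$ by representing $a+b\xi$ as the real number $a+bs$, for a small $s\neq0$.

Building a dual number is now arithmetic. To take one apart, we fix a finite *grid* $G$ of dual numbers and choose the element whose representation is nearest. Call the resulting context $C_{G,s}$.

**Theorem 1.1** (Theorem 5.1(1) with $r=k=1$). *Let $V$ have any type. If $C[\mathcal DV]$ returns a number $c$, then for every large enough grid $G$, the program $C_{G,s}[V]$ returns $c$ for all small enough $s\ne0$.*

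Distinct grid points are at least a constant times $|s|$ apart, whereas $V$ introduces errors of size $o(s)$. Rounding therefore recovers each dual number exactly. For this reason $C$ may be discontinuous and need not respect any chain rule.

### Coordinates and Jacobians

A *coordinate* of a pure value is a way of extracting a real number from it by projecting, unwrapping and applying to arguments. A stream of reals has one coordinate per position. A functional has one for each function to which it can be applied. The velocity $\dot\gamma$ of a definable curve of values is the family of derivatives of its coordinates.

Reverse mode attaches a basis vector $e_p$ to each input coordinate $p$. There may be infinitely many coordinates, so we attach the vectors lazily, as the program asks for them.

**Theorem 1.2** (Theorem 6.1(2)). *Let $t$ be a pure program between any two types, let $V$ be a pure value, and let $q$ be a coordinate defined at $t(V)$. Reverse mode returns a finite sum $\sum_pJ_{qp}e_p$ such that, for every definable curve $\gamma$ through $V$,*
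$$\frac{d}{ds}\,q(t(\gamma(s)))\Big|_{s=0}=\sum_pJ_{qp}\,\dot\gamma(p).$$

Write $@A$ for the coordinate "apply to $A$". For $t(f)=f(f(0))$, the row is $e_{@f(0)}+f'(f(0))\,e_{@0}$. One order higher, take $t(\Phi)=\Phi(\lambda x.\Phi(\lambda y.\,x*y))$ at $\Phi(h)=h(2)^2$. The row is $e_{@h_1}+32\,e_{@h_2}$, where $h_1(x)=4x^2$ and $h_2(y)=2y$.

## 2 Overview

Section 3 fixes the language and recalls that a terminating run is governed by a finite list of numerical instructions. Section 4 defines the derivative of a behaviour. Section 5 proves correctness by executing one such list under three interpretations.

Section 6 turns to pure programs. It assigns a real function to each stage of the reverse mode run and shows that no step changes the derivative of that function at zero. Section 7 deduces the higher-order chain rule by integrating along a homotopy of curves.

## 3 Programs, traces and the AD transformation

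### 3.1 Syntax and evaluation

A *signature* lists base types $b$, operation symbols $b_1\times\dots\times b_n\to b$ and test symbols $b\to\mathbf{bool}$, where $\mathbf{bool}=\mathbf 1\sqcup\mathbf 1$. A *structure* interprets base types as sets and symbols as partial functions. The types are
$$\tau::=b\mid\mathbf 0\mid\mathbf 1\mid\tau\times\tau\mid\tau\sqcup\tau\mid\tau\to\tau\mid\alpha\mid\mu\alpha.\tau\mid\mathbf{ref}\,\tau\mid\mathbf{cont}\,\tau .$$

Terms are explicitly typed. They have the constructs of [11]: let-binding, tuples, injections, pattern matching, abstraction, application, $\mathbf{roll}$ and recursion, with iteration as an abbreviation. They may use the symbols and a literal for each element of a base type. We add $\mathbf{ref}$, $!$, $:=$, $\mathbf{callcc}$ and $\mathbf{throw}$. Types and terms without references and continuations are *pure*.

Evaluation is the usual deterministic, left-to-right, call-by-value reduction on a heap and a term. A symbol applied to literals steps to its value, and blocks if that value is undefined. Allocation takes the first unused location. For evaluation contexts $\mathcal E$, the control rules are
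$$\mathcal E[\mathbf{callcc}\,F]\to\mathcal E[F\,\ulcorner\mathcal E\urcorner],\qquad\mathcal E[\mathbf{throw}\,\ulcorner\mathcal E'\urcorner\,V]\to\mathcal E'[V].$$
Locations and captured continuations arise only at run time. A run starts with the empty heap and *terminates* if it reaches a value. Steps other than the evaluation of a symbol may copy, move or discard literals, but they never inspect or create one.

Pure terms have the ω-cpo semantics $[\![-]\!]$ of [11], with discrete base types. We use two standard properties of this model of recursive types [5, 15].

- **(F1) Soundness and adequacy.** Reduction preserves denotations. A closed term terminates if and only if its denotation is not $\bot$.
- **(F2) Minimal invariance.** Consider families of continuous maps $c_\rho:[\![\rho]\!]\to[\![\rho]\!]_\bot$ that are the identity at $b,\mathbf 0,\mathbf 1$, act componentwise at products, at sums and under $\mathbf{roll}$, and satisfy $c_{\rho\to\rho'}(f)=c_{\rho'}\circ f\circ c_\rho$. The least such family is the identity.

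### 3.2 Traces

An *instruction* is either an assignment $z_j:=o(z_{i_1},\dots,z_{i_n})$ to a new variable, or an assertion that a test has a given outcome on some $z_i$. A list of instructions *succeeds* on given initial values if all its assignments are defined and all its assertions hold. The following lemma is a form of the familiar tracing argument [1, 6, 13], stated so that the structure can vary.

**Lemma 3.1** (Traces). *Let $P$ be a term without literals whose free variables $\vec z$ have base types. Suppose that $P[\vec a/\vec z]$ terminates in a structure $\mathcal M$. Then there are a finite list $L$ of instructions and a value $U$ without literals, in the variables $\vec z$ and those of $L$, such that:*

1. *$L$ succeeds on $\vec a$ in $\mathcal M$;*
2. *if $L$ succeeds on $\vec a'$ in any structure $\mathcal N$, then $P[\vec a'/\vec z]$ terminates in $\mathcal N$, and its result is $U$ instantiated with the values that $L$ computes.*

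*Proof.* Run $P$ symbolically, treating variables as literals. At an operation, record an assignment and continue with the new variable. At a test, record the outcome it has in the given run and continue with that outcome. All other steps commute with substituting literals for variables.

By induction on $n$, the $n$-th symbolic configuration instantiates to the $n$-th configuration of every run for which the instructions recorded so far succeed. The given run is one of these. It ends in a value, so the symbolic run ends in a value $U$. ∎

We apply the lemma to terms with literals by naming each occurrence of a literal with a variable.

### 3.3 The source language and its transformation

Fix an order $r\ge1$ and a dimension $1\le k\le\infty$. The *source* structure has one base type $\mathbf{real}$, interpreted as $\mathbb R$. It has the test $\mathbf{sign}$, undefined at $0$, and a set $\mathrm{Op}$ of primitives that contains $+$ and $*$.

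**Standing assumption.** *Each primitive has an open domain, on which it is $r$ times differentiable.*

The set $\mathrm{Op}$ may consist of all such functions.

Let $E$ be the space of real polynomials in $k$ variables $\xi_1,\xi_2,\dots$ with degree at most $r$ and no constant term. A *jet* is a polynomial $a+w$ with $a\in\mathbb R$ and $w\in E$. We write $\mathbb J$ for the set of jets.

For an $r$ times differentiable partial function $f$, the jet $f^{\mathbb J}(a_1+w_1,\dots,a_n+w_n)$ is defined when $f(\vec a)$ is. It is obtained by evaluating the order $r$ Taylor polynomial of $f$ at $\vec a$ on the increment $\vec w$, and discarding terms of degree above $r$. For $r=1$ we have $E=\mathbb R^k$ and
$$f^{\mathbb J}(\vec a+\vec w)=f(\vec a)+\textstyle\sum_i\partial_if(\vec a)\,w_i.\tag{3.1}$$

The *target* structure adds the base types $\mathbf{vect}$ and $\mathbf{dual}$, interpreted as $E$ and $\mathbb J$. It adds the symbols $\mathrm{op}^{\mathbb J}$ for $\mathrm{op}\in\mathrm{Op}$, the test $\mathbf{sign}^{\mathbb J}(a+w)=\mathbf{sign}(a)$, and
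$$\mathrm{pack}(a,w)=a+w,\qquad\mathrm{prim}(a+w)=a,\qquad\mathrm{tang}(a+w)=w.$$
The transformation $\mathcal D$ replaces $\mathbf{real}$ by $\mathbf{dual}$, a literal $c$ by $c+0$, each $\mathrm{op}$ by $\mathrm{op}^{\mathbb J}$, and $\mathbf{sign}$ by $\mathbf{sign}^{\mathbb J}$. It leaves all other constructs unchanged.

For $r=1$ and pure programs, this is the macro of [11] in its $k$-semantics, assumed sound for primitives. There $\mathbf{dual}$ is the product $\mathbf{real}\times\mathbf{vect}$. Making it a base type loses no programs. In any target term we can replace every occurrence of that product by $\mathbf{dual}$, pairing at that type by $\mathrm{pack}$, and matching at that type by $\mathrm{prim}$ and $\mathrm{tang}$. For $r>1$, we obtain the Taylor mode studied in [9].

**Corollary 3.2** (Data types). *Let $z:\mathbf{real}^n\vdash M:\sigma$ be a source program, where $\sigma$ contains none of $\to$, $\mathbf{ref}$, $\mathbf{cont}$. Then $M$ terminates on an open set, and the shape of its result is locally constant. Each real entry $f$ of the result is $r$ times differentiable, and is $C^r$ if the primitives are. The program $\mathcal DM$ terminates on $\vec a+\vec w$ exactly when $M$ terminates on $\vec a$, and it returns the same shape with entries $f^{\mathbb J}(\vec a+\vec w)$.*

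*Proof.* Primitives are continuous on open domains and $\mathbf{sign}$ is locally constant. So a list that succeeds at $\vec a$ succeeds nearby, and there each entry is a composite of primitives. A list succeeds on jets exactly when it succeeds on their constant terms, and $(-)^{\mathbb J}$ preserves composition. Now apply Lemma 3.1 to $M$ and to $\mathcal DM$. ∎

A value of a data type is a shape filled with reals. Hence the pure case with $r=1$ is the main theorem of [11].

## 4 Derivatives of behaviours

### 4.1 Observers

An *observer* for a source type $\tau$ is a term $y:\tau\vdash K:b$ of base type, over any extension of the source structure. The *behaviour* $\mathcal B(V)$ of a closed value $V$ sends $K$ to the result of $K[V]:=K[V/y]$, or to $\bot$ if there is none. When $K$ and $V$ are pure, $\mathcal B(V)(K)=[\![K]\!]([\![V]\!])$ by (F1).

A *dual observer* for $\tau$ is a term $y:\mathcal D\tau\vdash C:b$ with $b\ne\mathbf{dual}$, over any extension of the target structure. We require that it contain no $\mathbf{dual}$ literal, and that $\mathrm{pack}$, $\mathrm{prim}$ and $\mathrm{tang}$ be its only symbols involving $\mathbf{dual}$. This is only a normal form, since its other symbols may denote arbitrary partial functions. We write $\mathcal B(\mathcal DV)(C)$ for the result of $C[\mathcal DV]$.

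A dual observer is *blind* if each of its symbols with a $\mathbf{vect}$ argument, other than $\mathrm{pack}$, is a total operation with result type $\mathbf{vect}$.

The target contexts of [11] are blind unless they use the handlers $\mathfrak h_i$, which turn a vector into reals. Blind observers can also stop gradients, clip them and supply custom derivative rules. They can return a tangent as their result.

### 4.2 Rounding and limits

A *grid* is a finite set $G\subseteq\mathbb J$. A *direction* $\ell$ assigns a real number to each variable $\xi_i$. It *separates* $G$ if the polynomials $s\mapsto d(s\ell)$, for $d\in G$, are pairwise distinct. Separating directions exist, because a finite product of nonzero polynomials does not vanish everywhere.

For $y\in\mathbb R$, let $\mathrm{rd}_{G,\ell,s}(y)$ be the $d\in G$ that minimises $|y-d(s\ell)|$. It is undefined if there is no unique minimiser.

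From a dual observer $C$ we obtain two kinds of ordinary observer. In both we replace $\mathbf{dual}$ by $\mathbf{real}$ and reinterpret three symbols:

| | $\mathrm{pack}(a,w)$ | $\mathrm{prim}(y)$ | $\mathrm{tang}(y)$ |
|---|---|---|---|
| $C_{G,\ell,s}$ | $a+w(s\ell)$ | $\mathrm{prim}(\mathrm{rd}_{G,\ell,s}(y))$ | $\mathrm{tang}(\mathrm{rd}_{G,\ell,s}(y))$ |
| $C_0$ | $a$ | $y$ | $0$ |

These observers are pure if $C$ is.

**Definition 4.1** (Derivative). Let $\beta$ assign a result or $\bot$ to each observer for $\tau$. For a result $c\neq\bot$, we write $\mathrm{Lim}(\beta,C)=c$ if there is a grid $G_0$ with the following property. For each grid $G\supseteq G_0$ and each $\ell$ separating $G$,
$$\beta(C_{G,\ell,s})=c\quad\text{for all sufficiently small }s\ne0 .$$
At most one $c$ has this property, as we see by taking the union of two grids.

We call $\beta$ *differentiable* if, for every blind $C$ with $\beta(C_0)\neq\bot$, the limit exists, and it equals $\beta(C_0)$ when the result type is not $\mathbf{vect}$. Its *derivative* is then defined on blind observers by
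$$\mathfrak d\beta\,(C)=\begin{cases}\mathrm{Lim}(\beta,C)&\text{if }\beta(C_0)\ne\bot,\\ \bot&\text{otherwise.}\end{cases}$$

The definition uses neither the code of a program nor the derivatives of its primitives.

**Lemma 4.2** (Exact rounding). *If $d\in G$, $\ell$ separates $G$ and $y(s)=d(s\ell)+o(s^r)$, then $\mathrm{rd}_{G,\ell,s}(y(s))=d$ for all small $s\ne0$.*

*Proof.* For each other $d'\in G$, the difference $d'(s\ell)-d(s\ell)$ is a nonzero polynomial of degree at most $r$. Near $0$, its absolute value is therefore at least a positive constant times $|s|^r$. ∎

At first-order type, the limit is the classical one.

**Proposition 4.3.** *Let $k=1$, and let $\beta$ be the behaviour of $\lambda x.f(x)$ for an arbitrary partial function $f$ on $\mathbb R$. Let $C^1$ and $C^2$ apply their argument to $\mathrm{pack}(a,\xi_1)$ and return, respectively, $\mathrm{prim}$ and $\mathrm{tang}$ of the result. Then $\mathrm{Lim}(\beta,C^1)=c$ and $\mathrm{Lim}(\beta,C^2)=w$ if and only if*
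$$f(a+s)=c+w(s)+o(s^r)\qquad(s\to0,\ s\neq0).$$

*Proof.* Put $d=c+w$. The two rounded observers return the components of $\mathrm{rd}_{G,\ell,s}(f(a+s\ell))$. If the expansion holds, take $G_0=\{d,d+\xi_1\}$, which forces $\ell\ne0$, and use Lemma 4.2.

Conversely, let $\delta>0$. Take $\ell=1$ and a large enough grid containing $d$ and $d\pm2\delta\xi_1^r$. For small $s\neq 0$, the number $f(a+s)$ is defined and rounds to $d$. Hence $|f(a+s)-d(s)|<\delta|s|^r$. ∎

## 5 Correctness of dual numbers AD at all types

**Theorem 5.1.** *Let $V$ be a closed source value of any type $\tau$, possibly using references and continuations. Let $C$ be a dual observer for $\tau$.*

1. *If $C[\mathcal DV]$ terminates with result $c$, then $\mathrm{Lim}(\mathcal B(V),C)=c$.*
2. *If $C$ is blind, then $C[\mathcal DV]$ terminates if and only if $C_0[V]$ does. Their results agree when the result type is not $\mathbf{vect}$.*

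*Consequently $\mathcal B(V)$ is differentiable, and on blind observers*
$$\mathcal B(\mathcal DV)=\mathfrak d\,\mathcal B(V).\tag{5.1}$$

For pure $V$ and $C$, the left side at $C$ is $[\![C]\!]([\![\mathcal DV]\!])$, while the right side depends on $V$ only through $[\![V]\!]$.

The proof regards $C[\mathcal DV]$, $C_{G,\ell,s}[V]$ and $C_0[V]$ as one term read in three structures. The first structure, $\mathcal M$, is the given extension of the target structure.

In the other two, $\mathcal N_{G,\ell,s}$ and $\mathcal N_0$, the type $\mathbf{dual}$ denotes $\mathbb R$. The symbols $\mathrm{op}^{\mathbb J}$ and $\mathbf{sign}^{\mathbb J}$ denote $\mathrm{op}$ and $\mathbf{sign}$, and the literal $c+0$ is read as $c$. The symbols $\mathrm{pack}$, $\mathrm{prim}$ and $\mathrm{tang}$ are as in the table. Everything else is as in $\mathcal M$.

### 5.1 Results

*Proof of Theorem 5.1(1).* Let $L$ be the list that Lemma 3.1 gives for the run in $\mathcal M$. Let $d_j$ be the value of the variable $z_j$ in that run. Let $G_0$ be the set of values of the $\mathbf{dual}$ variables.

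Fix $G\supseteq G_0$ and a separating $\ell$. We prove the following by induction along $L$. For small $s\ne0$, the instructions so far succeed in $\mathcal N_{G,\ell,s}$, with values
$$z_j(s)=d_j(s\ell)+o(s^r)\ \text{ if }z_j:\mathbf{dual},\qquad z_j(s)=d_j\ \text{ otherwise}.$$
This holds for the initial variables, since all $\mathbf{dual}$ literals are constant jets. There are five kinds of instruction.

- *An operation $\mathrm{op}^{\mathbb J}$.* Let its arguments in $\mathcal M$ be $\vec a+\vec w$. In $\mathcal N_{G,\ell,s}$ they are $\vec a+\vec h(s)$, with $\vec h(s)=\vec w(s\ell)+o(s^r)=O(s)$. For small $s$ they lie in the open domain of $\mathrm{op}$. Let $T$ be the order $r$ Taylor polynomial at $\vec a$. Taylor's theorem gives $\mathrm{op}(\vec a+\vec h(s))=T(\vec w(s\ell))+o(s^r)$. The terms that $\mathrm{op}^{\mathbb J}$ discards contribute $O(s^{r+1})$.
- *A test $\mathbf{sign}^{\mathbb J}$.* Its argument $a+w$ in $\mathcal M$ has $a\ne0$. Its argument in $\mathcal N_{G,\ell,s}$ tends to $a$, so it eventually has the same sign.
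- *The operation $\mathrm{pack}$.* Its arguments agree exactly, so its result is exactly $d_j(s\ell)$.
- *The operations $\mathrm{prim}$ and $\mathrm{tang}$.* The argument in $\mathcal M$ belongs to $G$, and rounding recovers it by Lemma 4.2.
- *Any other symbol.* It does not involve $\mathbf{dual}$, so it has the same arguments and meaning in both structures.

As $L$ is finite, all of it succeeds for small $s\ne0$. The result is a variable whose type is not $\mathbf{dual}$. By Lemma 3.1, $C_{G,\ell,s}[V]$ returns $c$. ∎

### 5.2 Termination

*Proof of Theorem 5.1(2).* Relate the elements of $\mathcal M$ to those of $\mathcal N_0$ as follows. At $\mathbf{dual}$, relate $a+w$ to $a$. At $\mathbf{vect}$, relate all pairs. At other base types, use equality.

On related arguments, each symbol of $C[\mathcal DV]$ is defined in both structures or in neither. When defined, it gives related results, or equal outcomes if it is a test. For $\mathrm{op}^{\mathbb J}$, $\mathbf{sign}^{\mathbb J}$, $\mathrm{pack}$, $\mathrm{prim}$ and $\mathrm{tang}$, this follows from the definitions. For other symbols with a $\mathbf{vect}$ argument, it follows from blindness. The remaining symbols receive equal arguments.

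Hence a list of instructions in these symbols succeeds in one structure exactly when it succeeds in the other, and it computes related values. Apply Lemma 3.1 in both directions. Equation (5.1) now follows from (1), (2) and Definition 4.1. ∎

### 5.3 Observers that read tangents

When observers may use references, (5.1) determines the behaviour of $\mathcal DV$ under all dual observers, including termination.

**Proposition 5.2.** *For each dual observer $C$ and possible result $c$, there are blind observers $C^{c,\vec w}$, indexed by the finite sequences $\vec w$ in $E$, such that for every $V$*
$$\mathcal B(\mathcal DV)(C)=c\iff\mathfrak d\,\mathcal B(V)\,(C^{c,\vec w})=0\ \text{ for some }\vec w.$$

*Proof.* The sequence $\vec w$ guesses the tangents that $C$ will read. Add a base type $\mathbf{vect}'$ denoting a copy of $E$, and use it in place of $\mathbf{vect}$ throughout $C$. Insert the identity operation $\mathbf{vect}'\to\mathbf{vect}$ before each $\mathrm{pack}$. At the start, allocate a counter and a flag of type $\mathbf{vect}$, both zero.

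Replace $\mathrm{tang}(y)$ by code that increments the counter to $j$, looks up $w_j:\mathbf{vect}'$, updates the flag, and returns $w_j$. The lookup blocks if $\vec w$ is too short. The update is a total operation on the flag, $\mathrm{tang}(y)$ and $w_j$. It keeps the flag if $\mathrm{tang}(y)=w_j$ and returns $\xi_1$ otherwise.

Finally, block unless $C$ has produced $c$, and return the flag. Every captured continuation includes this final frame, so control jumps cannot bypass it.

The new observer is blind. As long as the flag is zero, its run on $\mathcal DV$ mirrors that of $C$. Once nonzero, the flag stays nonzero. So it returns $0$ for some $\vec w$ exactly when $C[\mathcal DV]$ returns $c$. Conclude by (5.1). ∎

The ω-cpo semantics does not contain this information.

**Proposition 5.3.** *Let $r=1$. There are pure values $V_1,V_2$ of type $((\mathbf{real}\to\mathbf{bool})\times\mathbf{real})\to\mathbf 1$ with $[\![V_1]\!]=[\![V_2]\!]$ and $[\![\mathcal DV_1]\!]\ne[\![\mathcal DV_2]\!]$. Hence no operator $\mathfrak d^k$ on denotations satisfies (0.1) at all types.*

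*Proof.* Put
$$V_i=\lambda\langle f,x\rangle.\ \mathbf{if}\ f\,x=f\,0\ \mathbf{then}\ \langle\rangle\ \mathbf{else}\ N_i,\qquad N_1=(\mathbf{sign}\,x;\langle\rangle),\quad N_2=\langle\rangle .$$
If the booleans $f\,x$ and $f\,0$ are defined and different, then $x\ne0$. So the two denotations are equal.

Now apply $\mathcal DV_i$ to $x=0+\xi_1$ and $f=\lambda y.\,\mathbf{sign}(\mathfrak h_1(\mathrm{tang}\,y)-\tfrac12)$, where $\mathfrak h_1$ returns the coefficient of $\xi_1$. The two booleans differ, although the constant term of $x$ is $0$. Thus $\mathcal DV_1$ blocks and $\mathcal DV_2$ terminates. ∎

By Theorem 5.1(1), termination is the only way in which a pure observer can separate the transforms of two programs with equal denotations.

## 6 Jacobians and reverse mode for pure programs

In this section and the next, programs and values are pure source terms. In this section $r=1$. We write a program for its denotation, extended strictly to $\bot$.

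An element is *definable* if it is the denotation of a closed program. For definable $u,u'$ of type $\tau$, we write $u\simeq u'$ if $K(u)=K(u')$ for every program $y:\tau\vdash K:\mathbf{real}$. This is contextual equivalence. Programs respect it in each argument when the other arguments are definable. At $\mathbf{real}$ it is equality.

### 6.1 Coordinates, curves and the labelled run

A *path* from $\tau$ is a well-typed finite sequence of the eliminators
$$\mathrm{fst},\quad\mathrm{snd},\quad\mathrm{outl},\quad\mathrm{outr},\quad\mathrm{unroll},\quad @A .$$
Here $\mathrm{outl}$ removes $\mathbf{inl}$ and diverges on $\mathbf{inr}$, and $\mathrm{outr}$ does the opposite. The eliminator $@A$ applies a function to the closed value $A$. A path is thus a program.

A *coordinate* is a path that ends at $\mathbf{real}$. Let $\mathrm{Co}(V)$ be the set of coordinates defined at the closed value $V$.

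A *curve through $V$* is a program $s:\mathbf{real}\vdash\gamma:\tau$ with $\gamma(0)\simeq V$. Its *velocity* is
$$\dot\gamma(p)=\frac d{ds}\,p(\gamma(s))\Big|_{s=0}\qquad(p\in\mathrm{Co}(V)),$$
which exists by Corollary 3.2. The *tangent space* $T_V\tau\subseteq\mathbb R^{\mathrm{Co}(V)}$ is the set of all velocities.

For example, suppose that $\mathrm{Op}$ contains all smooth functions. Then the tangent space at an infinite stream of type $\mu\alpha.\mathbf 1\to\mathbf{real}\times\alpha$ is all of $\mathbb R^{\mathbb N}$, since a curve can add $s*h(n)$ to the $n$-th entry for any smooth $h$.

Reverse mode computes by (3.1) with numbers $a+w$, where $w$ now lies in the free vector space with a basis vector $e_p$ for each coordinate $p$ of $\tau$. We add *labelled terms* $\{M\}_p$, where $M$ is closed and $p$ is a path from $\tau$ to the type of $M$. Let $|M|$ be the source term obtained by erasing labels and tangent parts.

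Evaluation proceeds inside braces, and $\{F\}_p$ is a value when $F$ is a value of function type. For values $U,U_1,U_2,F,A$, the *label rules* are
$$\begin{aligned}
\{a+w\}_p&\to a+(w+e_p),&\{\langle U_1,U_2\rangle\}_p&\to\langle\{U_1\}_{p.\mathrm{fst}},\{U_2\}_{p.\mathrm{snd}}\rangle,\\
\{\mathbf{inl}\,U\}_p&\to\mathbf{inl}\,\{U\}_{p.\mathrm{outl}},&\{\mathbf{inr}\,U\}_p&\to\mathbf{inr}\,\{U\}_{p.\mathrm{outr}},\\
\{\langle\rangle\}_p&\to\langle\rangle,&\{\mathbf{roll}\,U\}_p&\to\mathbf{roll}\,\{U\}_{p.\mathrm{unroll}},\\
\{F\}_p\,A&\to\{F\,A\}_{p.@|A|}.
\end{aligned}$$
We call the first the *number rule* and the last the *call rule*.

The *labelled run* of $y:\tau\vdash K:\mathbf{real}$ on $V$ starts from $R_0=\mathbf{let}\ y=\{V\}_\varepsilon\ \mathbf{in}\ K$. Here $\varepsilon$ is the empty path, and literals and primitives are read as by $\mathcal D$. If we number the basis vectors as they appear, this is the macro with $k=\infty$ and a lazy input wrapper.

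**Theorem 6.1.** *Let $x:\tau\vdash t:\sigma$ be a pure program between any two pure types. Let $V$ be a closed value on which $t$ terminates with result $U$.*

1. *$T_V\tau$ is a linear subspace of $\mathbb R^{\mathrm{Co}(V)}$.*
2. *For each $q\in\mathrm{Co}(U)$, the labelled run of $q\circ t$ on $V$ terminates. Its result is $q(U)+\sum_pJ_{qp}e_p$, a finite sum over $p\in\mathrm{Co}(V)$. For every curve $\gamma$ through $V$,*
$$\frac d{ds}\,q(t(\gamma(s)))\Big|_{s=0}=\sum_pJ_{qp}\,\dot\gamma(p).\tag{6.1}$$
3. *There is a unique map $dt_V:T_V\tau\to T_U\sigma$ that sends the velocity of each curve $\gamma$ to that of $t\circ\gamma$. It is linear, satisfies the chain rule, and depends only on the contextual equivalence classes of $\lambda x.t$ and $V$. Forward mode computes it: on the input $0+\xi_1$, the program $\mathcal D(q\circ t\circ\gamma)$ returns $q(U)+dt_V(\dot\gamma)(q)\,\xi_1$.*

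At data types, the coordinates are the real entries of a value, $\{V\}_\varepsilon$ reduces to the wrapped input of [11], and $J$ is the usual Jacobian. In general, coordinates can be linearly dependent. The matrix $J$ can then depend on the code, although $dt_V$ does not.

The proof has three steps.

- Section 6.2 shows that the labelled run terminates.
- Section 6.3 defines the expression $u+\theta(y-z)$ at every type.
- Section 6.4 uses this expression to interpret labels as perturbations.

### 6.2 Termination of the labelled run

**Lemma 6.2.** *Let $v=[\![V]\!]$ and $K(v)=c\ne\bot$. The labelled run $R_0\to R_1\to\cdots$ ends in a number $R_n=c+g$. Every labelled subterm $\{M\}_p$ of every $R_i$ satisfies*
$$[\![\,|M|\,]\!]=p(v)\ne\bot.\tag{6.2}$$

*Proof.* An ordinary step erases to a step of the terminating run of $|R_0|$. A label step leaves the erasure unchanged. So there are finitely many ordinary steps. The labelled run cannot block: a well-typed closed term that is not a value has a redex in evaluation position, and an undefined symbol would also block the erased run.

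Label rules other than the call rule decrease the sum of the sizes of $|M|$ over all labelled subterms $\{M\}_p$. After the call rule, the next redex is $F\,A$, whose head has one pair of braces fewer. So finitely many uses of the call rule lead to an ordinary step. Hence the run is finite, and its result erases to $c$.

The equality in (6.2) holds initially. Each label rule preserves it, and so do steps inside $M$, by (F1). Substitution merely copies or discards labelled subterms, because they are closed. Finally, when a label is created, its body is either a value or a term in evaluation position of a terminating program. In both cases its erasure does not denote $\bot$. ∎

In particular, only basis vectors $e_p$ with $p\in\mathrm{Co}(V)$ occur in the run.

### 6.3 Affine combinations at every type

We define programs $\mathrm{sh}_\theta(u,y,z):\rho$, with arguments $\theta:\mathbf{real}$ and $u,y,z:\rho$.

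- At $\mathbf{real}$, the result is $u+\theta(y-z)$.
- At $\mathbf 0$ and $\mathbf 1$, it is $u$.
- At products and under $\mathbf{roll}$, it is computed componentwise.
- At sums, it is computed under the injection if all three injections agree, and it diverges otherwise.
- At function types, it is $\lambda a.\,\mathrm{sh}_\theta(u\,a,y\,a,z\,a)$.

Only finitely many types can be reached from $\rho$ by taking components and unfolding. So this is a finite mutual recursion, which the source language can express.

**Lemma 6.3.**

1. *$\mathrm{sh}_\theta(u,y,y)\le u$, $\ \mathrm{sh}_0(u,y,z)\le u$, and $\mathrm{sh}_1(u,y,u)\le y$.*
2. *$\mathrm{sh}_\theta(u,u,u)=u$.*
3. *If a coordinate $p$ is defined at $\mathrm{sh}_\theta(u,y,z)$, then it is defined at $u$, $y$ and $z$, and its value is $p(u)+\theta(p(y)-p(z))$.*

*Proof.* Each inequality in (1) is an admissible property that holds of the undefined function and is preserved by every defining clause. So (1) follows by fixed point induction, simultaneously for all types.

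For (2), put $c_\rho(u)=\mathrm{sh}_\theta(u,u,u)$. By (1), $c_\rho\le\mathrm{id}$. This family satisfies the equations of (F2), except that at function types
$$c_{\rho\to\rho'}(f)=c_{\rho'}\circ f\ \ge\ c_{\rho'}\circ f\circ c_\rho .$$
It is therefore a prefixed point of those equations, and (F2) gives $c_\rho\ge\mathrm{id}$.

Part (3) follows by induction on the length of $p$. ∎

### 6.4 Proof of Theorem 6.1

*Part (1).* The constant curve has velocity zero. Let $\gamma_1,\gamma_2$ be curves through $V$ and let $\theta\in\mathbb R$. By Lemma 6.3(2), $\mathrm{sh}_\theta(\gamma_1(s),\gamma_2(s),V)$ is a curve through $V$. By Lemma 6.3(3), its velocity is $\dot\gamma_1+\theta\dot\gamma_2$.

*Part (2).* Apply Lemma 6.2 to $K=q\circ t$, obtaining the run $R_0,\dots,R_n=c+g$. Fix a curve $\gamma$ through $V$. Let $\Lambda$ be the linear functional with $\Lambda(e_p)=\dot\gamma(p)$ for $p\in\mathrm{Co}(V)$. We must prove that $(K\circ\gamma)'(0)=\Lambda(g)$.

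Translate the terms of the run into source programs with an extra variable $s$ by
$$(a+w)^\circ=a+s*\Lambda(w),\qquad(\{M\}_p)^\circ=\mathrm{sh}_1\big(M^\circ,\ p(\gamma(s)),\ p(\gamma(0))\big),$$
and homomorphically elsewhere. For closed $M$, let $M_s$ be the denotation of $M^\circ$ at $s$. We need two facts about this translation.

**(a)** *For $s$ in some open interval $I$ around $0$, every label in the run is defined at $\gamma(s)$, and $A_s\ne\bot$ for every closed value $A$ in the run.*

There are finitely many labels. Each is defined at $v$ by (6.2), hence at $\gamma(0)\simeq v$. It is then defined at $\gamma(s)$ for small $s$, by Corollary 3.2 applied to the program $(p(\gamma(s));0)$. The claim about values follows by induction on $A$, because at a function type $\mathrm{sh}$ immediately returns an abstraction.

**(b)** *$M_0\simeq[\![\,|M|\,]\!]$ for every closed subterm $M$ in the run.*

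In $M^\circ$, set $s=0$ and replace the inserted copies of $\gamma(0)$ by a variable. This gives a program $X$ with $M_0=X(\gamma(0))\simeq X(v)$. By structural induction, using (6.2) and Lemma 6.3(2) at each label, $X(v)=[\![\,|M|\,]\!]$.

Now put $\varphi_i(s)=(R_i)_s$. By (b), $\varphi_i(0)=c$. By Corollary 3.2, $\varphi_i$ is defined and differentiable near $0$. We claim that
$$\varphi_i'(0)=\varphi_{i+1}'(0).\tag{6.3}$$
Write $R_i=\mathcal E[M]$ and $R_{i+1}=\mathcal E[M']$, where $M$ is the redex. The translated context denotes a strict map $\mathcal E_s$, computed by a program in $s$ and the value of the hole. We have $\varphi_i(s)=\mathcal E_s(M_s)$ and $\varphi_{i+1}(s)=\mathcal E_s(M'_s)$. There are three cases.

*Steps with $M_s=M'_s$ for small $s$.* Ordinary steps that do not evaluate a symbol are of this kind, because by (a) they substitute only terms with defined denotations. So is a sign test on $a+w$, because $a\ne0$. So are the label rules for unit, pairs, injections and $\mathbf{roll}$, by the definition of $\mathrm{sh}$. For injections, note that the extended label is defined at $\gamma(s)$ and at $\gamma(0)$ by (a), so the three injections agree.

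*A primitive, or the number rule.* Here $M_s$ and $M'_s$ are real functions of $s$ with the same value and derivative at $0$. For a primitive, this follows from (3.1) and the linearity of $\Lambda$. For the number rule,
$$M_s=a+s\Lambda(w)+p(\gamma(s))-p(\gamma(0)),\qquad M'_s=a+s\Lambda(w)+s\dot\gamma(p).$$
By Corollary 3.2, $(s,y)\mapsto\mathcal E_s(y)$ is differentiable at $(0,M_0)$. The chain rule gives (6.3).

*The call rule.* Here $M=\{F\}_p\,A$ and $M'=\{F\,A\}_{p.@|A|}$. The step freezes the argument at which the perturbation is sampled. To isolate that dependence, consider the program
$$H(s_1,s_2,s_3)=\mathcal E_{s_1}\Big(\mathrm{sh}_1\big(F_{s_1}A_{s_1},\ \ p(\gamma(s_2))\,A_{s_3},\ \ p(\gamma(0))\,A_{s_3}\big)\Big).$$
For $s\in I$, the definition of $\mathrm{sh}$ at function types gives $H(s,s,s)=\varphi_i(s)$. Since $A_0\simeq[\![\,|A|\,]\!]$ by (b), we also have $H(s,s,0)=\varphi_{i+1}(s)$.

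In particular, $H$ is defined at the origin. By Corollary 3.2, it is defined and differentiable near the origin. Therefore
$$\varphi_i'(0)-\varphi'_{i+1}(0)=\partial_3H(0,0,0).$$
When $s_2=0$, the last two arguments of $\mathrm{sh}_1$ coincide. Lemma 6.3(1) then gives $H(0,0,s_3)\le\mathcal E_0(F_0A_0)$ in the flat domain $\mathbb R_\bot$. So $H(0,0,s_3)$ is constant wherever it is defined, and $\partial_3H(0,0,0)=0$. This proves (6.3).

It remains to compare the two ends of the run. At the end, $\varphi_n(s)=c+s\Lambda(g)$. At the start, $v\simeq\gamma(0)$ and Lemma 6.3(1) give
$$\varphi_0(s)=K\big(\mathrm{sh}_1(v,\gamma(s),\gamma(0))\big)=K\big(\mathrm{sh}_1(\gamma(0),\gamma(s),\gamma(0))\big)\le K(\gamma(s)).$$
Since $\varphi_0$ is defined near $0$, it equals $K\circ\gamma$ there. Hence $(K\circ\gamma)'(0)=\Lambda(g)$, which is (6.1).

*Part (3).* The program $t\circ\gamma$ is a curve through $U$. By (6.1), its velocity is a linear function of $\dot\gamma$. This gives existence and linearity.

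Every tangent vector is a velocity, which gives uniqueness. It also gives the chain rule $d(t'\circ t)_V=dt'_U\circ dt_V$ for any $t'$ that terminates on $U$.

Replacing $V$ or $\lambda x.t$ by an equivalent value changes neither the curves, nor the coordinates, nor the numbers $q(t(\gamma(s)))$. The statement about forward mode is Corollary 3.2 for $q\circ t\circ\gamma$. ∎

**Remark 6.4.** Purity is needed for these coordinates. With a reference, let $\gamma(s):\mathbf 1\to\mathbf{real}$ return $0$ on its first call and $s$ afterwards. Its only coordinate has velocity zero, yet the result of the second call has derivative $1$.

## 7 Higher derivatives in coordinates

We now show that the Taylor polynomials of the input coordinates determine those of the output coordinates. First we need the labelled run to be locally uniform in parameters.

**Theorem 7.1.** *Suppose that the primitives are $C^r$, and let $t$, $V$, $U$ be as in Theorem 6.1. Let $\gamma_0,\gamma_1$ be curves through $V$ such that*
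$$p(\gamma_1(s))-p(\gamma_0(s))=o(s^r)\quad\text{for each }p\in\mathrm{Co}(V).$$
*Then $q(t(\gamma_1(s)))-q(t(\gamma_0(s)))=o(s^r)$ for each $q\in\mathrm{Co}(U)$.*

No uniformity in $p$ is assumed. The uniformity comes from the following lemma.

**Lemma 7.2.** *Suppose that the primitives are $C^1$. Let $z:\mathbf{real}^n\vdash\Gamma:\tau$ and $y:\tau\vdash K:\mathbf{real}$ be programs with $K(\Gamma(z^0))\ne\bot$. There are a neighbourhood $N$ of $z^0$, continuous functions $c_1,\dots,c_m$ on $N$, and programs $P_1(z,y),\dots,P_m(z,y)$ with the following property.*

*For $z\in N$, the program $\Gamma(z)$ evaluates to a value $V_z$. The labelled run of $K$ on $V_z$ returns the tangent part $\sum_ic_i(z)\,e_{p_i(z)}$, where $p_i(z)\in\mathrm{Co}(V_z)$ denotes $P_i(z,-)$.*

*Proof.* As in Lemma 3.1, symbolically execute $\Gamma(z^0)$ and then the labelled run. Let variables stand for the constant terms of numbers, including those copied into labels. The choice of the next rule never depends on a tangent part or on the contents of a label, and label rules do not change constant terms. So the same rules apply on a neighbourhood $N$ of $z^0$. There, each variable is a composite of primitives applied to $z$.

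Let $p_i(z)$ be the label at the $i$-th use of the number rule. It is a fixed path whose literals are the values of such composites, and this gives the program $P_i$. By (3.1), the coefficient with which this use contributes to the result is a polynomial in first partial derivatives of primitives, evaluated at such composites. It is therefore continuous in $z$. ∎

*Proof of Theorem 7.1.* Put $K=q\circ t$ and
$$\Gamma(s,\theta)=\mathrm{sh}_\theta(\gamma_0(s),\gamma_1(s),\gamma_0(s)),\qquad\psi=K\circ\Gamma .$$
By Lemma 6.3(2), $\Gamma(0,\theta)\simeq V$. So the open domain of $\psi$ contains $\{0\}\times[0,1]$. By compactness, it contains $\{s\}\times[0,1]$ for all small $s$. For these $s$, Lemma 6.3(1) gives $\psi(s,0)=K(\gamma_0(s))$ and $\psi(s,1)=K(\gamma_1(s))$.

By integrating in $\theta$, it suffices to show that $\partial_\theta\psi(s,\theta)=o(s^r)$ uniformly for $\theta\in[0,1]$. By compactness again, it suffices to do so near each $\theta_0\in[0,1]$.

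Apply Lemma 7.2 at $z^0=(0,\theta_0)$. For $z=(s,\theta)$ near $z^0$, apply (6.1) at $V_z$ to the curve $h\mapsto\Gamma(s,\theta+h)$. Lemma 6.3(3) gives the velocity of this curve, and we obtain
$$\partial_\theta\psi(z)=\sum_{i=1}^mc_i(z)\,\Delta_i(s,z),\qquad\Delta_i(u,z):=P_i(z,\gamma_1(u))-P_i(z,\gamma_0(u)).$$

Since $V_{z^0}\simeq V$, we have $p_i(z^0)\in\mathrm{Co}(V)$. So the program $\Delta_i$ is defined at $(0,z^0)$. By Corollary 3.2, it is defined and $C^r$ nearby.

For $z$ near $z^0$, the definedness of $\Delta_i(0,z)$ shows that $p_i(z)\in\mathrm{Co}(V)$. The hypothesis then gives $\partial_u^j\Delta_i(0,z)=0$ for $0\le j\le r$.

The function $\partial_u^r\Delta_i$ is uniformly continuous on a compact neighbourhood of $(0,z^0)$. Taylor's theorem therefore gives $\Delta_i(u,z)=o(u^r)$, uniformly for $z$ near $z^0$. The $c_i$ are bounded there, which completes the proof. ∎

Thus $t$ acts on the coordinatewise Taylor polynomials of curves. By Corollary 3.2, Taylor mode computes this action.

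**Remark 7.3.** Finiteness of rows is special to the first derivative. For $t(f)=f(f(0))$ and $\gamma(s)=\lambda x.\,s*h(x)$ with $h$ a polynomial,
$$t(\gamma(s))=h(0)\,s+h'(0)h(0)\,s^2+o(s^2).$$
No finite set of values of $h$ determines the coefficient of $s^2$.

## 8 Related work

The closest work is that of Lucatelli Nunes and Vákár [11]. From it we take the pure language, its semantics, and the treatment of both AD modes through one parameter $k$. Their logical relations, like those of [2, 8, 9], are defined at all types, but the resulting correctness theorems concern first-order types. Simm, Lucatelli Nunes and Vákár [17] have since applied logical relations to reverse mode with finite probability and discrete output, two effects that we do not treat.

Huot, Staton and Vákár [8, 9] raise the question of canonical derivatives for higher-order functions. Definition 4.1 and Theorem 6.1 give an answer for programs. We make no claim about arbitrary maps of diffeological spaces.

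Di Gianantonio, Edalat and Gutin [3] prove that dual numbers compute directional derivatives of second-order functionals in a language for exact real arithmetic. Their language includes integration and nonsmooth Lipschitz primitives, which ours lacks. Our results have no bound on the order of types, and they cover recursive types and reverse mode. Sherman, Michel and Carbin [16] give a semantics with derivatives at higher types for a language without general recursion.

Pointwise tangent vectors at function types appear in the work of Manzyuk, Pearlmutter, Radul, Rush and Siskind [12], who propose implementations without proving them correct. In CHAD [18], tangents at function types are pointwise and cotangents are finite formal sums indexed by arguments. Our Jacobian rows have this form. Equation (6.1) shows that such sums are the actual derivatives along all definable curves, at all pure types.

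Leaving $\mathbf{sign}$ undefined at zero follows Abadi and Plotkin [1]. With total conditionals, AD is correct only almost everywhere [7, 10, 11, 13]. We do not extend those results.

Several ingredients of our proofs have older origins. Tracing is a basic tool of AD [6], and it is used for correctness proofs in [1, 13]. Storing several coefficients in one number is the idea behind Kronecker substitution. Our labels follow values through calls in the manner of higher-order contracts [4]. Finally, Theorems 6.1 and 7.1 can be read as infinitesimal versions of Milner's context lemma [14]: if two curves through a value agree to a given order under all applicative tests, they agree to that order in every context that terminates on that value.
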